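\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vm}{\mathbf{m}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathit{OPT}}

\begin{document}

\title{How to Get Within One Bit of the Minimum\\ Joint Entropy by Sorting the Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\p$ and $\q$ be probability distributions on $n$ points, and let $\p\wedge\q$ be
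their greatest lower bound in the majorization order. Cicalese, Gargano and Vaccaro
proved that a coupling of $\p$ and $\q$ with entropy at most $H(\p\wedge\q)+1$, and hence
within one bit of the minimum, can be found in polynomial time. We give a proof of a few
lines, by showing that the classical quantile coupling of the sorted marginals already
satisfies this bound. After sorting, the coupling is computed in linear time.

The same proof applies to $k$ marginals, with an additive error of $\log k$ in place of
the original $\lceil\log k\rceil$.
\end{abstract}

\section{Introduction and Motivations}

A classical way to join two given probability distributions is to feed one uniform random
number to both of their quantile functions. This is the coupling of Hoeffding
\cite{Hoeff} and Fr\'echet \cite{Frechet}, which maximizes correlation. It is known as the
\emph{quantile} or \emph{comonotone} coupling and, in transportation problems, as the
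north-west corner rule.

Our subject is the coupling of smallest \emph{entropy}. Write $\CC(\p,\q)$ for the set of
joint distributions with marginals $\p$ and $\q$, and $\OPT$ for the least entropy of a
member of $\CC(\p,\q)$. This quantity is used in causal inference \cite{KDVH} and in the
order reduction of stochastic processes \cite{V12}, and computing it is NP-hard
\cite{V12,KSS}. The main theorem of Cicalese, Gargano and Vaccaro
\cite[Theorem 2]{CGV} provides, in $O(n^2)$ time, a coupling $\M\in\CC(\p,\q)$ with
\begin{equation}\label{eq:goal}
H(\M)\le H(\p\wedge\q)+1 .
\end{equation}
They also show that $H(\p\wedge\q)\le \OPT$, so that $H(\M)\le\OPT+1$. Their algorithm
cuts each component of $\p\wedge\q$ into at most two pieces and packs the pieces into rows
and columns. It alternates between two modes at the points where the partial sums of $\p$
and $\q$ cross, and its correctness rests on a splitting lemma and an induction through
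four technical statements.

We prove that \emph{the quantile coupling $(X,Y)$ of the sorted marginals satisfies}
(\ref{eq:goal}). The argument is the chain
\[
H(X,Y)=H(X+Y)\le H\Bigl(\Bigl\lfloor\frac{X+Y}{2}\Bigr\rfloor\Bigr)+1
\le H(\max\{X,Y\})+1=H(\p\wedge\q)+1,
\]
and each step takes a line or two to justify. The coupling has a closed formula, the proof
has no induction or case analysis, and its deepest tool is Gibbs' inequality. In Section
\ref{sec:more} we replace $2$ by $k$ and obtain the result of \cite{CGV} for $k$
marginals as well.

\smallskip
Other proofs of (\ref{eq:goal}) have appeared since \cite{CGV}. Rossi \cite{Rossi}
established it for the greedy algorithm of \cite{KDVH}, which repeatedly matches the
largest remaining masses.\footnote{For \cite{Rossi} we rely on the accounts in
\cite{C22,CKQGK}.} Li \cite{Li} obtained the error $2-2^{2-k}$ for $k$ marginals by
combining a variant of the alias method with a recursive coupling of Bernoulli
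distributions. Both concern couplings that are built recursively from residual masses.
Compton \cite{C22} showed that, for every $k$, the greedy coupling is within
$\log e\approx1.44$ bits of the entropy of the greatest lower bound. The constant
$\log e$ can be reached by a short estimate of the mass left uncoupled (see
\cite[Section 4.2]{CKQGK} and \cite[Lemma 2.1]{Wang}), but it is too large to give
(\ref{eq:goal}). Compton \emph{et al.} \cite{CKQGK} proved that the greedy coupling of two
marginals is within about $0.53$ bits of $\OPT$. They compare it with a stronger lower
bound than $H(\p\wedge\q)$, so their inequality does not by itself give (\ref{eq:goal})
either. Approximation schemes are now known too \cite{C25,Wang}. These works approximate
$\OPT$ more closely than we do; our contribution is the simplicity of the construction and
of its analysis.

\smallskip
The work closest to ours in method is that of Yadav and Shkel \cite{YS}, who use the same
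coupling to study subadditivity of entropies on the majorization lattice. They show that
$\p\wedge\q$ is obtained by merging its entries \cite[Lemma 1]{YS}, which corresponds to
the last equality in the chain above. By counting its non-zero entries in corner blocks,
they also show that it majorizes the independent coupling \cite[Lemma 2]{YS}. Earlier,
Dall'Aglio and Bona \cite{DB} sought the exact minimum of the entropy among the quantile
couplings of suitably rearranged marginals. The first equality in the chain is the
classical fact that comonotone random variables are functions of their sum
\cite[Chapter 4]{Den}. To our knowledge, the comparison of the rounded average with the
maximum, and the resulting bound (\ref{eq:goal}) for this coupling, are new.

\section{Mathematical Preliminaries}

Logarithms are to base $2$. Let $\PP_n$ be the set of probability vectors
$\p=(p_1,\ldots,p_n)$ with $p_1\ge\cdots\ge p_n\ge0$. Relabelling outcomes and adding
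outcomes of probability zero change no entropy, so we take all marginals in $\PP_n$.
Partial sums are written with capital letters: $P_i=p_1+\cdots+p_i$ and
$Q_i=q_1+\cdots+q_i$, with $P_0=Q_0=0$.

\begin{definition}\label{def:maj}
For $\p,\q\in\PP_n$, the \emph{majorization} relation $\p\preceq\q$ means that
$P_i\le Q_i$ for every $i$.
\end{definition}

\begin{fact}[\cite{CV}]\label{fact:glb}
Let $\p,\q\in\PP_n$, and define $\z=(z_1,\ldots,z_n)$ by
\begin{equation}\label{eq:glb}
z_1+\cdots+z_i=\min\{P_i,Q_i\},\qquad i=1,\ldots,n.
\end{equation}
Then $\z\in\PP_n$, and $\z$ is the greatest lower bound $\p\wedge\q$ of $\p$ and $\q$.
\end{fact}
\begin{IEEEproof}
A vector lies in $\PP_n$ exactly when its partial sums form a non-decreasing concave
sequence from $0$ to $1$. A pointwise minimum of such sequences is again one. By
(\ref{eq:glb}), $\va\preceq\z$ holds if and only if $\va\preceq\p$ and $\va\preceq\q$.
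\end{IEEEproof}

\begin{definition}\label{def:quantile}
Fix, for the whole paper, one random variable $U$ that is uniform on $(0,1]$. The
\emph{quantile variable} of $\p\in\PP_n$ is $X_{\p}=\min\{i: U\le P_i\}$.
\end{definition}

Thus $X_\p$ is a non-decreasing function of $U$, and it has distribution $\p$ because
\begin{equation}\label{eq:quantile}
X_\p\le i\iff U\le P_i .
\end{equation}

We use the textbook properties of entropy \cite[Chapter 2]{CT}. Among them is Gibbs'
inequality: $H(W)\le\E\log(1/a_W)$ for any probability vector $\va$ that is positive on
the support of $W$. It gives the following form of the familiar Schur-concavity of
entropy.

\begin{lemma}\label{lem:mono}
Let $W\le Z$ be random variables with values in $\{1,\ldots,n\}$. If the distribution $\z$
of $Z$ lies in $\PP_n$, then $H(W)\le H(Z)$.
\end{lemma}
\begin{IEEEproof}
Almost surely $z_W\ge z_Z>0$, so $H(W)\le \E\log(1/z_W)\le\E\log(1/z_Z)=H(Z)$.
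\end{IEEEproof}

\medskip
The next lemma is the lower bound of \cite{CGV}, which we reprove. It plays no part in
the proof of (\ref{eq:goal}), and serves only to turn (\ref{eq:goal}) into a comparison
with $\OPT$.

\begin{lemma}[\cite{CGV}]\label{lem:lower}
Every $\N\in\CC(\p,\q)$ satisfies $H(\N)\ge H(\p\wedge\q)$.
\end{lemma}
\begin{IEEEproof}
Let $\vb\in\PP_{n^2}$ list the entries of the matrix $\N$. For $i\le n$, the $i$ largest
entries lie in at most $i$ rows and at most $i$ columns, so $B_i\le\min\{P_i,Q_i\}$. By
(\ref{eq:glb}) and (\ref{eq:quantile}) this gives $X_{\p\wedge\q}\le X_{\vb}$. Lemma
\ref{lem:mono} now yields $H(\p\wedge\q)\le H(\vb)=H(\N)$.
\end{IEEEproof}

\section{Approximating $\OPT$ by the Quantile Coupling}\label{sec:main}

Given $\p,\q\in\PP_n$, put $X=X_\p$ and $Y=X_\q$, and let $\M=[m_{ij}]$ be the
distribution of $(X,Y)$. The entry $m_{ij}$ is the length of
$(P_{i-1},P_i]\cap(Q_{j-1},Q_j]$, that is,
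\begin{equation}\label{eq:M}
m_{ij}=\max\bigl\{0,\ \min\{P_i,Q_j\}-\max\{P_{i-1},Q_{j-1}\}\bigr\}.
\end{equation}
This formula already computes $\M$ in $O(n^2)$ time. Algorithm \ref{alg:nw} lists only the
non-zero entries, and is faster.

\begin{algorithm}[ht]
\small
\textbf{Input:} $\p,\q\in\PP_n$\\
\textbf{Output:} the non-zero entries of $\M$
\begin{algorithmic}[1]
\STATE Merge $P_0,\ldots,P_n$ and $Q_0,\ldots,Q_n$, dropping repetitions, into
$0=t_0<t_1<\cdots<t_r=1$
\FOR{$s=1$ \textbf{to} $r$}
\STATE $m_{ij}\leftarrow t_s-t_{s-1}$, where $i$ and $j$ are the least indices with
$P_i\ge t_s$ and $Q_j\ge t_s$
\ENDFOR
\end{algorithmic}
\caption{The north-west corner rule on sorted marginals}
\label{alg:nw}
\end{algorithm}

\begin{theorem}\label{thm:correct}
The matrix $\M$ belongs to $\CC(\p,\q)$, and Algorithm \ref{alg:nw} lists its non-zero
entries with $O(n)$ additions, subtractions and comparisons.
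\end{theorem}
\begin{IEEEproof}
The marginals are $\p$ and $\q$ by (\ref{eq:quantile}). The non-empty sets
$(P_{i-1},P_i]\cap(Q_{j-1},Q_j]$ are exactly the intervals $(t_{s-1},t_s]$. There are at
most $2n-1$ of them, and the indices $i$ and $j$ only move forward as $s$ grows.
\end{IEEEproof}

\medskip
Unsorted inputs cost a further $O(n\log n)$ comparisons. Here is the main theorem.

\begin{theorem}\label{thm:main}
For all $\p,\q\in\PP_n$, the coupling $\M$ satisfies
\[
H(\M)\le H(\p\wedge\q)+1\le\OPT+1 .
\]
\end{theorem}
\begin{IEEEproof}
Write $X+Y=2W+R$, with $W$ an integer and $R\in\{0,1\}$. Both $X$ and $Y$ are
non-decreasing in $U$, so two values of $U$ that give the same sum $X+Y$ give the same
pair $(X,Y)$. Hence $(W,R)$ determines $(X,Y)$, and
\[
H(\M)\le H(W)+H(R)\le H(W)+1 .
\]
Let $Z=\max\{X,Y\}$. By (\ref{eq:quantile}), $Z\le i$ if and only if
$U\le\min\{P_i,Q_i\}$, so $Z$ has distribution $\p\wedge\q\in\PP_n$. Since $1\le W\le Z$,
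Lemma \ref{lem:mono} gives $H(W)\le H(\p\wedge\q)$. This proves the first inequality. The
second is Lemma \ref{lem:lower}.
\end{IEEEproof}

\subsection{Why the proof works: an informal description}

The non-zero entries of $\M$ lie on a staircase that runs down and to the right, and so
meets each antidiagonal $i+j=\mathrm{const}$ at most once. Grouping the entries by
$\max\{i,j\}$ gives $\z=\p\wedge\q$. If each group had at most two members, the bound
would be immediate. The work in \cite{CGV} goes into building a coupling with groups of
that size. In $\M$ a group can be larger, as the example in the Appendix shows.

We leave the coupling alone and change the grouping, taking the antidiagonals two at a
time. Each new group has at most two members, so naming a member costs at most one bit. The
masses of the groups are no longer the $z_i$. However, an average never exceeds a maximum,
so mass has moved only towards smaller indices. Since $\z$ is non-increasing, such a move
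cannot raise its entropy. This last step is the reason for sorting the marginals.

\section{Extending the Proof to More Distributions}\label{sec:more}

Let $k\ge2$ and $\p^{(1)},\ldots,\p^{(k)}\in\PP_n$, and let $\OPT$ now be the least
entropy of a joint distribution with these $k$ marginals. By Fact \ref{fact:glb}, the
vector $\z=\p^{(1)}\wedge\cdots\wedge\p^{(k)}$ lies in $\PP_n$ and has partial sums
$\min_a P^{(a)}_i$. Put $X_a=X_{\p^{(a)}}$, and let $\M$ be the distribution of
$(X_1,\ldots,X_k)$.

\begin{theorem}\label{thm:k}
The array $\M$ has marginals $\p^{(1)},\ldots,\p^{(k)}$, its non-zero entries can be
listed with $O(k^2n)$ operations, and
\[
H(\M)\le H(\z)+\log k\le\OPT+\log k .
\]
\end{theorem}
\begin{IEEEproof}
The marginals are correct by (\ref{eq:quantile}). The points $P^{(a)}_i$ cut $(0,1]$ into
at most $k(n-1)+1$ intervals, whose lengths are the non-zero entries of $\M$. Merging the
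$k$ lists produces each length, with its $k$ indices, in $O(k)$ operations.

Write $S=X_1+\cdots+X_k=kW+R$, with $W$ an integer and $R\in\{0,\ldots,k-1\}$. Every $X_a$
is non-decreasing in $U$, so $S$ determines $(X_1,\ldots,X_k)$. By (\ref{eq:quantile}),
$Z=\max_aX_a$ has distribution $\z$, and $1\le W\le Z$. Lemma \ref{lem:mono} gives
\[
H(\M)\le H(W)+H(R)\le H(\z)+\log k .
\]

Finally, the $i$ largest entries of any coupling involve at most $i$ values of each
coordinate, so for $i\le n$ their sum is at most $\min_aP^{(a)}_i$. As in Lemma
\ref{lem:lower}, it follows that $H(\z)\le\OPT$.
\end{IEEEproof}

\subsection{Two complements}

Neither statement below is needed for the theorems. Let $\z^{[k]}\in\PP_{kn}$ be obtained
by cutting every $z_i$ into $k$ equal parts. When $k$ is a power of two,
\cite[Theorem 3]{CGV} shows that the coupling constructed there majorizes $\z^{[k]}$. The
quantile coupling does so for every $k$.

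\begin{proposition}\label{prop:maj}
Let $\vm\in\PP_{kn}$ list the non-zero entries of $\M$, padded with zeros. Then
$\z^{[k]}\preceq\vm$.
\end{proposition}
\begin{IEEEproof}
Let $S$ and $Z$ be as in the proof of Theorem \ref{thm:k}. Each value of $S$ accounts for
one entry of $\M$, and $S\le kZ$. Hence, for $0\le i\le n$,
\[
m_1+\cdots+m_{ki}\ge\Pr\{S\le ki\}\ge\Pr\{Z\le i\}=z_1+\cdots+z_i .
\]
This is the required inequality at the multiples of $k$. Between consecutive multiples,
the partial sums of $\vm$ are concave and those of $\z^{[k]}$ are linear, so it holds
there too.
\end{IEEEproof}

\medskip
The second statement shows that the term $\log k$ cannot be lowered for this coupling,
whether it is measured against $H(\z)$ or against $\OPT$.

\begin{proposition}\label{prop:tight}
For all $k,n\ge2$ there are $k$ marginals in $\PP_n$ for which
$H(\M)\ge\OPT+(1-2/n)\log k$.
\end{proposition}
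\begin{IEEEproof}
For $a=1,\ldots,k$, take
\[
\p^{(a)}=\frac1n\Bigl(1+\frac{a-1}{k},\,1,\ldots,1,\,1-\frac{a-1}{k}\Bigr).
\]
The partial sums cut $(0,1]$ into one interval of length $1/n$ and $k(n-1)$ intervals of
length $1/(kn)$. Thus $H(\M)=\log n+(1-1/n)\log k$.

Now take a random variable with $n-1$ large atoms of mass $1/n$ and $k$ small atoms of mass
$1/(kn)$. Send the large atoms to $1,\ldots,n-1$ respectively, send $a-1$ small atoms to
$1$, and send the other small atoms to $n$. The image has distribution $\p^{(a)}$. These
$k$ functions of one random variable form a coupling, so $\OPT\le\log n+(1/n)\log k$.
\end{IEEEproof}

\appendix[A numerical example]

Take
\[
\p=(0.3,\,0.3,\,0.3,\,0.05,\,0.05),\qquad \q=(0.65,\,0.1,\,0.1,\,0.1,\,0.05).
\]
Their partial sums are $(0.3,\,0.6,\,0.9,\,0.95,\,1)$ and
$(0.65,\,0.75,\,0.85,\,0.95,\,1)$, so
\[
\z=\p\wedge\q=(0.3,\,0.3,\,0.25,\,0.1,\,0.05).
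\]
Algorithm \ref{alg:nw} gives
\[
\M=\begin{pmatrix}
0.3 & 0   & 0   & 0    & 0\\
0.3 & 0   & 0   & 0    & 0\\
0.05& 0.1 & 0.1 & 0.05 & 0\\
0   & 0   & 0   & 0.05 & 0\\
0   & 0   & 0   & 0    & 0.05
\end{pmatrix}.
\]
Along the staircase, the variables in the proof of Theorem \ref{thm:main} take these
values:
\[
\begin{array}{c|cccccccc}
(X,Y)&(1,1)&(2,1)&(3,1)&(3,2)&(3,3)&(3,4)&(4,4)&(5,5)\\ \hline
\text{probability}&0.3&0.3&0.05&0.1&0.1&0.05&0.05&0.05\\
X+Y&2&3&4&5&6&7&8&10\\
W&1&1&2&2&3&3&4&5\\
Z&1&2&3&3&3&4&4&5
\end{array}
\]
Three entries share the value $Z=3$, while no value of $W$ occurs more than twice, and
$W\le Z$ throughout. Numerically,
\[
H(\z)\approx2.09,\qquad H(\M)\approx2.57,\qquad H(W)+1\approx2.70,\qquad
H(\z)+1\approx3.09 .
\]

\end{document}
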